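# TODD'S LOW-COMPLEXITY ALGORITHM CAN STALL FOR EVERY THRESHOLD ABOVE ONE

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd's algorithm for linear programming takes an affine-scaling step when the Roos–Vial measure of centrality is below a threshold $\Delta$, and a centering step otherwise, both of fixed scaled length $\gamma<1$. We show that the threshold can be raised to one and no further. For every fixed $\Delta>1$ and $\gamma$, there are problems with $n$ variables on which the algorithm, started on the central path, needs more than $2^{n^{c_0}}$ iterations to halve the primal gap. Here $c_0>0$ is an absolute constant. The data have very many digits, so this excludes bounds polynomial in $n$ and the precision, not bounds polynomial in the input length. For $\Delta\le1$, from any central start, $O(\sqrt n\,t)$ iterations divide the gap by $2^t$, provided $\gamma\Delta>-\gamma-\ln(1-\gamma)$.

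**Key Words:** linear programming, interior-point method, affine scaling, lower bound.

## 1 Introduction

Dikin's affine-scaling method [7] can be given a polynomial bound by interleaving its steps with centering steps. In this way Barnes, Chopra and Jensen [4] obtained precision $t$ in $O(nt)$ iterations for problems with $n$ variables. Todd [11] obtained $O(\sqrt n\,t)$ with an algorithm that has only two parameters: a step length $\gamma$, and a threshold $\Delta$ that decides which kind of step to take.

Todd and Vial [12] identified the quantity compared with $\Delta$ as the Roos–Vial measure of centrality [10], minimized over the barrier parameter. For $\gamma=.2$ and $\Delta=.25$ or $.3$, they deduced that the algorithm follows the central path. In their experiments with these values, the affine-scaling steps kept the iterates centered without help. They also asked whether the complexity bound could be recovered by showing that each such step reduces a gap, or the barrier parameter, by a factor $1-\text{constant}/\sqrt n$.

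Here we determine how far the threshold can be raised. Our main result is that, for every $\Delta>1$, the algorithm can start on the central path and make almost no progress for $2^{n^{c_0}}$ iterations, although the measure of centrality never exceeds $\Delta+3$. This happens already for $\Delta=1+n^{-c_0}$. In contrast, for $\Delta\le1$ and a central start, each affine-scaling step reduces the barrier parameter belonging to the current cost by a factor $1-\Omega(\gamma/\sqrt n)$, which answers the question above. Thus, with Todd's $\gamma=.2$ and a central start, the bound $O(\sqrt n\,t)$ holds for $.12\le\Delta\le1$, and no bound polynomial in $n$ and $t$ holds for any larger $\Delta$.

It is classical that a Newton decrement controls the distance to the center only when it is below one [9]. That fact does not produce a slow run. The continuous affine-scaling trajectory through a central point is the central path itself, so only discretization errors can lead the iterates away, and the centering steps work against these errors.

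Two earlier kinds of example are close to ours. Megiddo and Shub [8] showed that affine-scaling trajectories can pass near all vertices of a Klee–Minty cube. Their trajectories start near the boundary and are never recentered. We use their insight that near a facet the method behaves as if restricted to that facet. Allamigeon, Benchimol, Gaubert and Joswig [2] proved exponential lower bounds for path-following methods, later extended to other barriers [3, 13]. Those bounds concern exponentially large $t$ and are consistent with $O(\sqrt n\,t)$, whereas ours holds for $t=1$. One block of our example is a variant of the program in [2], and we inherit its very long coefficients. Weighting constraints by repetition is a device of Deza et al. [6].

Section 2 gives an exact account of the discretization errors and describes the points of measure at most one. Section 3 constructs the example, and section 4 proves the lower bound. Section 5 treats thresholds up to one.

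## 2 Preliminary Results

We consider

$$(\mathrm P)\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad x\in\mathbb R^n .$$

We assume that (P) and its dual are strictly feasible and that the cost is not constant on the feasible set. Let $F(x)=-\sum_l\ln x_l$. The central path consists of the feasible minimizers $x(\mu)$ of $c^Tx/\mu+F(x)$, for $\mu>0$. The *primal gap* of $x$ is $c^Tx$ minus the optimal value.

For strictly feasible $x$, let $X=\operatorname{diag}(x)$. Let $\bar c_p$ and $e_p$ be the projections of $Xc$ and of the vector of ones $e$ onto the null space of $AX$. Let $\bar d_\alpha$ be the shortest vector of the form $e_p-\beta\bar c_p$, $\beta\in\mathbb R$, and put $\delta(x)=\|\bar d_\alpha\|$. Todd's algorithm moves to $x^+=x+Xv$, where

$$v=-\gamma\bar c_p/\|\bar c_p\|\ \text{ if }\delta(x)<\Delta,\qquad v=\gamma\bar d_\alpha/\|\bar d_\alpha\|\ \text{ if }\delta(x)\ge\Delta .$$

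These are the *affine-scaling* and *centering* steps. The second leaves the cost unchanged.

Write $\langle h,h'\rangle_x=\sum_lh_lh'_l/x_l^2$, with norm $\|h\|_x$. Call $h$ a *level direction* if $Ah=0$ and $c^Th=0$. Since $\bar d_\alpha$ is the projection of $e$ onto the scaled level directions,

$$\delta(x)=\max\Big\{\sum_l h_l/x_l:\ h\text{ level},\ \|h\|_x\le1\Big\}.\tag{1}$$

Put $\theta=0$ for an affine-scaling step and $\theta=\gamma/\delta(x)$ for a centering step. In both cases

$$\langle x^+-x,h\rangle_x=\theta\sum_l h_l/x_l\qquad\text{for all level }h.\tag{2}$$

Along a continuous affine-scaling trajectory, the restriction of $\nabla F$ to level directions is constant (Bayer and Lagarias [5], Adler and Monteiro [1]). Our first result is the discrete counterpart.

**Proposition 1** *Let $\Delta\ge1$ and let $x^0$ lie on the central path. Define $E^0=0$ and*

$$E_l^{k+1}=(1-\theta_k)E^k_l+(v^k_l)^2/x_l^{k+1}.\tag{3}$$

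*Then $E^k\ge0$, and $(x,E)=(x^k,E^k)$ satisfies*

$$\sum_lh_l/x_l=E^Th\tag{4}$$

*for all level $h$. Moreover,*

$$(v_l^k)^2/x_l^{k+1}\ \ge\ \big((x_l^{k+1})^{-1/2}-(x_l^k)^{-1/2}\big)^2.\tag{5}$$

**Proof:** Since $\theta_k\le\gamma<1$, we have $E^k\ge0$. Equation (4) holds at $x^0$, and it is preserved because of (2) and the identity $1/x_l^+=1/x_l-v_l/x_l+v_l^2/x_l^+$. The right side of (5) equals $(\sqrt{1+v_l}-1)^2/x_l^+$, and $|\sqrt{1+v_l}-1|\le|v_l|$. □

A point with $\delta(x)\le1$ may be far from the central path, but only in one component.

**Proposition 2** *Suppose $\delta(x)\le1$ and $\hat x=x(\mu)$ has the same cost as $x$. Let $\kappa$ be the value of $\|\bar c_p\|$ at $\hat x$. Then $\|e-\hat X^{-1}x\|\le3$, and at $x$ we have $\|\bar c_p\|\ge\kappa/6$.*

**Proof:** Let $a=X^{-1}\hat x$ and $d=a-e$. The direction $\hat x-x$ is level, so $\sum d_l\le\|d\|$ by (1), and $\sum d_l/a_l=0$ by the centrality of $\hat x$. Subtracting gives $\sum d_l^2/a_l\le\|d\|$.

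Let $a_j$ be the largest component of $a$. Then $a_j\ge\max\{1,\|d\|\}$, so $d_j^2/a_j>a_j-2\ge\|d\|-2$. Hence $\sum_{l\ne j}d_l^2/a_l\le2$. It follows that $1/4\le a_l\le4$ for $l\neq j$, and that $\sum_{l\ne j}d_l^2$ and $\sum_{l\ne j}(d_l/a_l)^2$ are at most $8$. As $0\le d_j/a_j<1$, the first claim follows.

For the second, note that

$$\|\bar c_p\|=\max\{c^Th:\ Ah=0,\ \|h\|_x\le1\}.\tag{6}$$

Let $\hat h$ attain this maximum at $\hat x$. If $a_j\le4$, then $\|\hat h\|_x\le4$. Otherwise, subtract from $\hat h$ the multiple of $\hat x-x$ that cancels its $j$th component. The multiplier is at most $\frac43|\hat h_j/\hat x_j|$ in absolute value. The resulting $h$ has $c^Th=\kappa$ and

$$\|h\|_x\le4\Big(\sum_{l\ne j}(\hat h_l/\hat x_l)^2\Big)^{1/2}+\tfrac43\sqrt8\,|\hat h_j/\hat x_j|\le4\sqrt2<6.\qquad\square$$

## 3 A Family of Linear Programs

In our example a variable $y$ must become large before the primal gap can fall appreciably. Being too close to the facet $y=0$ contributes only about one to $\delta^2$, which a threshold above one tolerates. We keep $y$ small by means of the errors (3). These arise in many small blocks of constraints. Their effects on $y$ add, while their effects on $\delta$ add only in squares. The blocks are kept in motion by a polytope whose analytic center oscillates exponentially many times, and we describe this polytope first.

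Let $r\ge2$ be an integer, and put

$$\nu_1=5r+2,\qquad \nu=11\nu_1,\qquad Q=(2\nu)^{10},\qquad T_j=Q^{-3\cdot2^{r-j}}.$$

With $a_0=1$ and a parameter $z>0$, consider the following constraints on $\xi=(g_0,\dots,g_r,a_1,\dots,a_r)$, adapted from [2]:

$$\begin{gathered}0\le g_0\le z,\\ 0\le g_j\le g_{j-1},\quad g_j\le T_ja_{j-1},\quad 0\le a_j\le T_ja_{j-1}+g_{j-1}\qquad(1\le j\le r).\end{gathered}\tag{7}$$

We include in (7) a further $10\nu_1$ copies of $g_r\ge0$, making $\nu$ inequalities in all. Let $\psi(\xi,z)$ be their logarithmic barrier and $H=\nabla^2_{\xi\xi}\psi$. Write $g=g_0$, let $e_g$ be the corresponding unit vector, and put

$$\rho=g/z,\qquad \chi=e_g^TH^{-1}e_g/(z-g)^2 .$$

Both lie in $(0,1]$, the second because $H\succeq e_ge_g^T/(z-g)^2$. Let $\hat x_l(z)$ and $\hat\rho(z)$ be the slacks and the value of $\rho$ at the minimizer of $\psi(\cdot,z)$.

**Proposition 3**

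*(a) We have $\hat x_l(z')\le\nu\max\{1,z'/z\}\,\hat x_l(z)$ for all $z,z'>0$. Also $\hat\rho(z)\le1-1/\nu$ and $|d\hat\rho/d\ln z|\le1$.*

*(b) For each integer $m$ with $0\le m<2^{r-1}$, the function $\hat\rho$ takes two values at least $3/\nu$ apart on $I_m=[Q^{-6m-5},Q^{-6m-1}]$.*

**Proof:** The optimality condition gives $\sum_lx_l/\hat x_l(z)=\nu$ for the slacks $x_l$ of any point of (7). So $\hat x_l(z)$ is at least $1/\nu$ times the largest feasible value of the $l$th slack.

Increasing $z$ decreases no slack. Since the constant terms are nonnegative, multiplying $(\xi,z)$ by $s\in(0,1)$ leaves each slack at least $s$ times as large. This proves the first inequality, and the feasible point $\xi=0$ gives the second. Differentiating the optimality condition gives $dg/dz=\chi$, so $d\hat\rho/d\ln z=\chi-\hat\rho$. This proves (a).

For (b), let $z=Q^{-\tau}$ with $0\le\tau\le3\cdot2^r$. Put $\bar a_0=1$ and $\bar g_0=z$, and let $\bar a_j$ and $\bar g_j$ be the larger and the smaller of $T_j\bar a_{j-1}$ and $\bar g_{j-1}$. Then $\bar a_j/\bar g_j=Q^{\tau_j}$, where $\tau_0=\tau$ and, by induction,

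$$\tau_j=|\tau_{j-1}-3\cdot2^{r-j}|=3\cdot2^{r-j}-\operatorname{dist}(\tau,\,6\cdot2^{r-j}\mathbb Z)\qquad(j\ge1).$$

Since $\bar a_r\bar g_r=z\prod T_j$, we get $\bar g_r^{\,2}=Q^{-\tau-\tau_r}\prod T_j$. Thus $\bar g_r$ is the same at $\tau=6m+1$ and $6m+2$, and it falls by the factor $Q$ from $\tau=6m+4$ to $6m+5$.

At these four values, each $\tau_j$ is an integer not divisible by 3. Hence $\tau_j\ge1$ and $T_j\bar a_{j-1}+\bar g_{j-1}\le(1+1/Q)\bar a_j$. The largest feasible $g_r$ is found by maximizing the variables in turn, so it lies between $\bar g_r$ and $(1+1/Q)^r\bar g_r\le2\bar g_r$. The central value of $g_r$ therefore lies in $[\bar g_r/\nu,\,2\bar g_r]$.

The derivative of $\min_\xi\psi$ with respect to $\ln z$ is $-1/(1-\hat\rho)$. So the mean of $1/(1-\hat\rho)$ over $[z/Q,z]$, on the logarithmic scale, is

$$\sum_l\log_Q\big(\hat x_l(z)/\hat x_l(z/Q)\big).$$

By (a), every term lies in $[-.1,1.1]$. Each of the $10\nu_1$ added terms is at most $.1$ when $\tau=6m+1$, and at least $.9$ when $\tau=6m+4$. The mean is thus at most $2.1\nu_1$ in the first case and at least $8.9\nu_1$ in the second. Finally, $1/(2.1\nu_1)-1/(8.9\nu_1)>3/\nu$. □

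Now let $R=r^{C_0}$, where $C_0$ is a large absolute integer constant, and put

$$K=R^4,\qquad M=R^{12},\qquad N=R^{14},\qquad Y=R^{11},\qquad\lambda=R^{-10}.$$

The problem $(\mathrm P_r)$ has variables $z,\xi,q_1,\dots,q_K,y$. It is to minimize $u=z-\lambda y$ subject to the following blocks of constraints.

- $\mathcal A$: $M$ copies of the system (7).
- $\mathcal B$: $N$ copies of $z\ge0$.
- $\mathcal C_i$, for $i=1,\dots,K$: $K$ copies of $z+q_i\ge0$, and the three *single* constraints
$$g-q_i\ge0,\qquad \tfrac iKz-q_i\ge0,\qquad p_i:=\tfrac12\big(g+\tfrac iKz\big)-q_i+y\ge0.$$
- $\mathcal D$: $y\ge0$, and $R^{16}$ copies of $Y-y\ge0$.

Let $\mathcal C$ be the union of the $\mathcal C_i$. The vector $x$ of all slacks is an injective affine function of the variables. In terms of $x$, the problem has the form (P), with rational data and at most $2R^{16}$ variables. It is strictly feasible with bounded sublevel sets, so its dual is strictly feasible too. The optimal value is $-R$, attained with $y=Y$ and all other variables zero.

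We write $a\lesssim b$ if $a\le r^Cb$ for an absolute constant $C$ that does not depend on $C_0$. We write $\tilde O(b)$ for a quantity of absolute value $\lesssim b$, and $a\asymp b$ if $a/b$ lies between positive absolute constants. Only finitely many exponents $C$ occur below. We take $C_0$ large compared with all of them, and then $r$ large. In particular, $\ln K\lesssim1$.

A direction $(\dot z,\dot\xi,\dot q,\dot y)$ is identified with the change $h$ that it causes in $x$. It is level when $\dot z=\lambda\dot y$. For a block $\mathcal I$, let $\|h\|_{\mathcal I}^2=\sum_{l\in\mathcal I}(h_l/x_l)^2$. Let $h^y$ be the level direction $(\lambda,0,0,1)$. It decreases only the slacks $Y-y$, so

$$\sum_lh^y_l/x_l=\frac1y+S-\frac{R^{16}}{Y-y},\qquad S:=\sum_{l\notin\mathcal D}h_l^y/x_l\ge0.\tag{8}$$

Given a strictly feasible point and a vector $E\ge0$, define

$$w=\sum_{l\in\mathcal A}E_l\nabla_\xi x_l,\qquad f_i=\frac zK\sum_{l\in\mathcal C_i}E_l,\qquad \eta=\frac{Ky}z,\qquad J_i=1+|K\rho-i|.$$

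We measure $w$ by $|w|=(w^T(MH)^{-1}w)^{1/2}$. This is the norm dual to $\|\cdot\|_{\mathcal A}$ on directions that change only $\xi$. Note that $\sum_iJ_i^{-2}=O(1)$ and $\sum_iJ_i^{-1}\lesssim1$.

**Proposition 4** *Suppose that (4) holds for all directions with $\dot z=\dot y=0$, and that $|w|\le r+2$, $\|f\|\le R^{-1/2}$ and $\eta\le R^{-1/2}$. Then:*

*(a) We have $z+q_i\asymp z$. The smaller of the first two single slacks in $\mathcal C_i$, denoted $s_i$, satisfies $s_i\asymp z/K$. The larger one and $p_i$ are both $\asymp J_iz/K$.*

*(b) We have $x_l=(1+\tilde O(R^{-4}))\hat x_l(z)$ for $l\in\mathcal A$. Also $z-g\gtrsim z$ and $S\lesssim K/z$.*

*(c) For any $\dot z,\dot\xi,\dot y$,*

$$\min_{\dot q_i}\|h\|^2_{\mathcal C_i}\lesssim K\,\frac{\dot z^2+\dot g^2}{z^2}+\frac1{J_i^2}\Big(\frac{K^2(\dot g-\rho\dot z)^2}{z^2}+\frac{\eta^2\dot y^2}{y^2}\Big),\tag{9}$$

$$\min_{\dot q}\|h\|_{\mathcal C}\lesssim K(|\dot z|+|\dot g|)/z+\eta|\dot y|/y.\tag{10}$$

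**Proof:** (a) Apply (4) to a change of $q_i$ alone. It shows that $K/(z+q_i)$ is within $f_iK/z\le K/(4z)$ of the sum of the reciprocals of the three single slacks. That sum lies in $[1/s_i,3/s_i]$. Since $q_i<z$, we get $s_i\le12z/K$. Then $q_i\ge-s_i\ge-z/2$, which gives $s_i\ge z/(3K)$. The other two single slacks are $s_i+z|\rho-i/K|$ and $s_i+\frac12z|\rho-i/K|+y$.

(b) Applying (4) to changes of $\xi$ gives

$$-M\nabla_\xi\psi=w+e_g\sum_{l\in\mathcal C}\Big(E_l-\frac1{x_l}\Big)\frac{\partial x_l}{\partial g}.$$

The sum is $O(K^2/z)$ by (a), and $e_g^TH^{-1}e_g\le z^2$. Hence the Newton decrement $\zeta=(\nabla_\xi\psi^TH^{-1}\nabla_\xi\psi)^{1/2}$ is at most $|w|/\sqrt M+O(K^2/M)\lesssim R^{-4}$. A point with decrement $\zeta<1$ is within $\zeta/(1-\zeta)$ of the minimizer in its own local norm [9, Theorem 4.1.13]. This proves the first claim, and proposition 3(a) gives the second. For the third,

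$$S=\sum_i\frac1{p_i}+\lambda\Big(\frac Nz+\frac M{z-g}+O\Big(\frac{K^2}z\Big)\Big)\lesssim\frac Kz.$$

(c) The slacks of $\mathcal C_i$ are linear and homogeneous in $(z,g,q_i,y)$. Write the change in these variables as $(\dot z/z)(z,g,q_i,y)+(0,g',q',y')$, where $g'=\dot g-\rho\dot z$ and $y'=\dot y-y\dot z/z$. The first part has squared norm $(K+3)\dot z^2/z^2$. In the second, choose $q'\in\{0,g'\}$ so that $s_i$ does not change. The other two single slacks then change by at most $|g'|+|y'|$, and $z+q_i$ by at most $|g'|$. Now (a) gives (9), and summing over $i$ gives (10). □

We can now choose the starting point. Fix $z=1$ and, for $0<y\le2R^{-5}$, let $(\xi,q)$ minimize $F$. Proposition 4 applies with $E=0$, so $S\lesssim R^4$. The expression (8) is continuous in $y$, tends to $+\infty$ as $y\to0$, and is negative at $y=2R^{-5}$. Let $x^0$ be a point where it vanishes.

Then $\nabla F(x^0)$ vanishes on all level directions. No slack decreases with $z$, so $-\partial F/\partial z\ge N$. Hence $x^0=x(\mu_0)$ for some $0<\mu_0\le1/N$. Its cost satisfies $1/2<u^0<1$.

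## 4 Application to Thresholds Above One

We now run the algorithm on $(\mathrm P_r)$ from $x^0$, and prove the following.

**Theorem 1** *There is a constant $c_0>0$ such that, for every sufficiently large $n$, there are a problem (P) with $n$ variables and rational data, and a point $x^0$ on its central path, with the following property. Let*

$$n^{-c_0}\le\gamma\le1-n^{-c_0},\qquad 1+n^{-c_0}\le\Delta\le n^{c_0}.$$

*Then, for every $k\le2^{n^{c_0}}$, the $k$th iterate of Todd's algorithm from $x^0$ has primal gap at least $1-n^{-c_0}$ times that of $x^0$. All these iterates satisfy $\delta(x^k)\le\Delta+3$.*

Throughout this section we assume $1/r\le\gamma\le1-1/r$ and $1+1/r\le\Delta\le r$. We put $\varepsilon=\gamma R^{-7}$ and take $E=E^k$ from proposition 1. Let $E_Y$ be the sum of $E_l$ over the copies of $Y-y\ge0$. Call an iterate *good* if

$$|w|\le\Delta+2,\qquad\|f\|\le R^{-1/2},\qquad E_Y\le1,\qquad\eta\le R^{-1/2}.\tag{11}$$

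The point $x^0$ is good. At a good iterate, proposition 4 applies and $0\le z-u=\lambda y\le R^{-14}z$. In particular $u>0$. Since the cost never increases, we also have $z\le2$ and $y\le1$. Our aim is to show that (11) persists.

**Proposition 5** *At a good iterate,*

$$|w|-\tilde O(R^{-1/2})\le\delta(x)\le\sqrt{1+|w|^2}+\tilde O(R^{-1/2})\le\Delta+3.\tag{12}$$

*If an affine-scaling step is taken there, then $|w|\le\Delta+1$. If a centering step is taken, then $|w|\ge1/r$ and $r^{-3}\le\theta\le1-1/r$.*

**Proof:** Let $\Gamma$ be the value of (8). By (4), $\Gamma\ge-E_Y\ge-1$, while $y\Gamma\le1+yS$. Hence $|y\Gamma|\le1+\tilde O(R^{-1/2})$.

For a level direction $h$, applying (4) to $h-\dot yh^y$ gives

$$\sum_l\frac{h_l}{x_l}=\Gamma\dot y+w^T\dot\xi+\zeta,\qquad|\zeta|\le\sum_if_i\,\frac Kz\,(|\dot g|+|\dot q_i|).$$

Suppose $\|h\|_x\le1$. Then $|\dot z|\le\lambda y\le R^{-14}z$ and $|\dot g|\le g/\sqrt M\le R^{-6}z$. Considering the slack $s_i$ shows that $K|\dot q_i|/z\lesssim\|h\|_{\mathcal C_i}+R^{-2}$. Since $\sqrt K=R^2$, the Cauchy–Schwarz inequality gives $|\zeta|\lesssim\|f\|$. Also

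$$w^T\dot\xi\le|w|\Big(\|h\|_{\mathcal A}+\frac{\sqrt M|\dot z|}{z-g}\Big)\le|w|\,\|h\|_{\mathcal A}+\tilde O(R^{-8}).$$

As $(\dot y/y)^2+\|h\|_{\mathcal A}^2\le1$, the upper bound follows from (1).

For the lower bound, take $\dot z=\dot y=0$ and choose $\dot\xi$ with $\|h\|_{\mathcal A}=1$ and $w^T\dot\xi=|w|$. By (10), we can choose $\dot q$ with $\|h\|_{\mathcal C}\lesssim R^{-2}$. Now normalize $h$ and use (1).

The last two assertions follow from (12), the bounds on $\gamma$ and $\Delta$, and $\theta=\gamma/\delta(x)$. □

Next we describe single steps. Put $\sigma=\rho-\chi\in[-1,1]$.

**Proposition 6** *Let $h=Xv$ be the step taken at a good iterate.*

*(a) If it is an affine-scaling step, then $\dot z/z$ and $\dot u/u$ both equal $-\varepsilon(1+\tilde O(R^{-2}))$. Moreover $\|h\|_{\mathcal A}\lesssim R^{-1}$, $|v_l|\lesssim R^{-7}$ for $l\in\mathcal A$, and*

$$\rho^+-\rho=\varepsilon\sigma+\tilde O(R^{-9}),\tag{13}$$

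$$\|h\|^2_{\mathcal C_i}\lesssim R^{-10}+(R^{-6}\sigma^2+R^{-8})/J_i^2.\tag{14}$$

*(b) If it is a centering step, then $|\dot z|\le R^{-14}z$, $|v_l|\le R^{-6}$ for $l\in\mathcal A$, and $\|h\|_{\mathcal C}^2\lesssim R^{-1}$.*

**Proof:** (a) The step minimizes $\dot u$ subject to $\|h\|_x\le\gamma$. Consider the direction with $\dot z=-z$, $\dot\xi=0$, $\dot y=0$, and $\dot q$ as in (10). Its squared norm is $N+\tilde O(M+K^2)=N(1+\tilde O(R^{-2}))$. Hence the step has $-\dot u\ge\varepsilon z(1-\tilde O(R^{-2}))$.

On the other hand, $|\dot z-\dot u|\le\lambda y\le R^{-14}z$, and block $\mathcal B$ forces $|\dot z|\le\varepsilon z$. This proves the claims on $\dot z$ and $\dot u$. It also shows that $\mathcal B$ accounts for all but $\tilde O(R^{-2})$ of $\|h\|_x^2$. So $\|h\|_{\mathcal A}\lesssim R^{-1}$. Each slack of $\mathcal A$ has at least $M$ copies, so $|v_l|\lesssim R^{-7}$ there.

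By (2), $h$ is orthogonal to every level direction. We use this three times.

First, orthogonality to changes of $q_i$ means that $\dot q_i$ minimizes $\|h\|_{\mathcal C_i}$. So (9) and (10) apply to $h$. With $v_y=\dot y/y$, we get $\|h\|_{\mathcal C}\lesssim R^{-3}+\eta|v_y|$.

Second, consider $yh^y$. By proposition 4, its norm on $\mathcal C$ is $\tilde O(\eta)$, and its norm on $\mathcal A\cup\mathcal B$ is $\tilde O(\sqrt N\lambda y/z)=\tilde O(\eta R^{-7})$. Its inner product with $h$ on $\mathcal D$ is $v_y(1+R^{16}y^2/(Y-y)^2)$. Therefore $|v_y|\lesssim\eta(\|h\|_{\mathcal C}+R^{-7})$. Since $\eta^2\le R^{-1}$, the two estimates combine to give

$$\|h\|_{\mathcal C}\lesssim R^{-3},\qquad\eta^2v_y^2\lesssim R^{-8}.$$

Third, orthogonality to changes of $\xi$ reads

$$M\Big(H\dot\xi-\frac{\dot z}{(z-g)^2}e_g\Big)=-e_g\sum_{l\in\mathcal C}\frac{v_l}{x_l}\frac{\partial x_l}{\partial g}.$$

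The sum is $O(\|h\|_{\mathcal C}K^{3/2}/z)=\tilde O(R^3/z)$. Hence $\dot g=\chi\dot z+\tilde O(R^{-9}z)$, and so $(\dot g-\rho\dot z)/z=\varepsilon\sigma+\tilde O(R^{-9})$. Since $\rho^+-\rho=(\dot g-\rho\dot z)/z^+$, we obtain (13). Substituting in (9) gives (14).

(b) The first two bounds hold for any level direction of norm at most one. Let $h'$ be a unit change of $q_i$. By (2) and (4), $|\langle h,h'\rangle_x|\le f_iK/z$, while $\|h'\|_x\ge1/s_i$. By Pythagoras' theorem, $\|h\|^2_{\mathcal C_i}$ exceeds its minimum over $\dot q_i$ by $O(f_i^2)$. Now (10) gives $\|h\|_{\mathcal C}^2\lesssim R^{-4}+\eta^2+\|f\|^2\lesssim R^{-1}$. □

A *stretch* is a sequence of consecutive steps, each taken at a good iterate, over which $u$ falls by a factor of at most $Q^{14}$. Note that $Q\lesssim1$.

**Proposition 7**

*(a) A stretch contains $\tilde O(R^7)$ affine-scaling steps and $\tilde O(1)$ centering steps. The product of the factors $1-\theta_k$ over it is $\gtrsim1$.*

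*(b) The vector with components $\sum_k\|h^k\|^2_{\mathcal C_i}$, $i=1,\dots,K$, where $k$ runs over a stretch, has Euclidean norm $\tilde O(R^{-1})$.*

**Proof:** (a) Each affine-scaling step multiplies $u$ by at most $1-\varepsilon/2$, which gives the first count.

Write $|\cdot|_k$ for the norm $|\cdot|$ at $x^k$. By (3), $w^{k+1}=(1-\theta_k)w^k+\omega^k$, where

$$|\omega^k|_{k+1}\le\Big(\sum_{l\in\mathcal A}(v^k_l)^4\Big)^{1/2}\le\|h^k\|_{\mathcal A}\max_{l\in\mathcal A}|v^k_l|.\tag{15}$$

This is $\tilde O(R^{-8})$ for an affine-scaling step, and at most $R^{-6}$ for any step.

If $j\le k$ and both iterates are good, then $z^k\le2z^j$. Propositions 3(a) and 4(b) then give $x_l^k\le3\nu x_l^j$ on $\mathcal A$, and hence $|\cdot|_k\le3\nu|\cdot|_j$.

Let $k$ be the last centering step of the stretch, if there is one. Let $\Pi$ be the product of $1-\theta_j$ over the earlier steps of the stretch. Each centering step multiplies all earlier contributions to $w$ by at most $1-r^{-3}$. Proposition 5 therefore gives

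$$1/r\le|w^k|_k\le3\nu\big(\Pi(\Delta+2)+\tilde O(R^7R^{-8})+r^3R^{-6}\big).$$

So $\Pi\gtrsim1$, and there are at most $r^3\ln(1/\Pi)\lesssim1$ earlier centering steps. The remaining factor $1-\theta_k$ is at least $1/r$.

(b) An affine-scaling step changes $z$ and the slacks of $\mathcal A$ by relative amounts $\tilde O(R^{-7})$. It therefore changes $\rho$ and $\chi$ by $\tilde O(R^{-7})$. By (a), the total variation of $\sigma^k$ over the stretch is $\tilde O(1)$.

Fix $i$ and put $\phi_k=\arctan(K\rho^k-i)$. Summation by parts gives

$$\sum_k\sigma^k(\phi_{k+1}-\phi_k)=\tilde O(1),$$

and the centering steps contribute $\tilde O(1)$ to this sum. For an affine-scaling step we have $K|\rho^{k+1}-\rho^k|\le1$. So $\phi_{k+1}-\phi_k$ is $\rho^{k+1}-\rho^k$ times a number $\asymp K/(J_i^k)^2$. Also, by (13) and the inequality of arithmetic and geometric means,

$$\sigma^k(\rho^{k+1}-\rho^k)\ge\tfrac12\varepsilon(\sigma^k)^2-\tilde O(R^{-11}).$$

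Summing over the affine-scaling steps, we obtain

$$K\varepsilon\sum_k(\sigma^k/J_i^k)^2\lesssim1+KR^7R^{-11}\lesssim1,$$

so that $\sum_k(\sigma^k/J_i^k)^2\lesssim R^3$.

The terms $R^{-10}$ and $R^{-6}\sigma^2/J_i^2$ of (14) thus contribute $\tilde O(R^{-3})$ to each component, and $\tilde O(R^{-1})$ to the Euclidean norm. The terms $R^{-8}/J_i^2$ and the centering steps contribute $\tilde O(R^{-1})$ to the sum of all the components. □

**Proof of Theorem 1:** Suppose that $x^0,\dots,x^{k-1}$ are good, where $1\le k\le2^r$. We show that $x^k$ is good by checking the four conditions of (11) in turn. By proposition 6, no step so far has halved $u$, so $u^k\ge2^{-k-1}\ge Q^{-3\cdot2^r}$. Also $z^j\asymp u^j$ for all $j\le k$.

*The bound on $w$.* By (15) and proposition 6,

$$|w^k|_k\le(1+R^{-6})(1-\theta_{k-1})|w^{k-1}|_{k-1}+R^{-6}.$$

By proposition 5, either $|w^{k-1}|_{k-1}\le\Delta+1$ or $\theta_{k-1}\ge r^{-3}$. In both cases $|w^k|_k\le\Delta+2$.

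*The bound on $f$.* Group the steps $j<k$ by the value of $m=\lfloor\log_Q(u^j/u^k)\rfloor$. Each group is a stretch. For $l\in\mathcal C$ we have $x_l^{j+1}\ge(1-\gamma)x_l^j\gtrsim z^j/K$, so (3) gives

$$f_i^k\lesssim\sum_{j<k}\frac{z^k}{z^j}\|h^j\|^2_{\mathcal C_i}.$$

By proposition 7(b), $\|f^k\|\lesssim\sum_{m\ge0}Q^{-m}R^{-1}\lesssim R^{-1}$. Hence $\|f^k\|\le R^{-1/2}$.

*The bound on $E_Y$.* Step $j$ adds at most $8R^{16}(y^j)^2/Y^3\lesssim R^{-17}(u^j)^2$ to $E_Y$. The same grouping, with $u^j\le1$, gives $\sum_j(u^j)^2\lesssim R^7$. Hence $E_Y^k\lesssim R^{-10}$, and $E_Y^k\le1$.

*The bound on $\eta$.* Let $P$ be the sum of $E^k_l$ over the $K$ constraints $p_i\ge0$. Each of them has $h^y_l\ge1$. So (4) and (8) give

$$1/y^k\ge P+R^5-1-S^k,\qquad S^k\le S^{k-1}/(1-\gamma)\lesssim R^4/z^k.$$

It therefore suffices to prove

$$P+R^5\gtrsim R^5/z^k,\tag{16}$$

for then $\eta^k\lesssim R^{-1}$. If $u^k\ge Q^{-14}$, (16) is immediate.

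Otherwise, let $j_0$ be the first index with $u^{j_0}\le Q^{14}u^k$. Then $u^{j_0}\ge Q^{13}u^k$, and the steps from $x^{j_0}$ to $x^k$ form a stretch. The interval $[Qu^k,Q^{12}u^k]$ contains one of the intervals $I_m$ of proposition 3(b). Each point of $I_m$ is within relative distance $\tilde O(R^{-7})$ of some $z^j$ with $j_0\le j<k$. Moreover $\rho^j=\hat\rho(z^j)+\tilde O(R^{-4})$ by proposition 4(b). So, by proposition 3, two of these $\rho^j$ differ by at least $1/\nu$.

No step changes $\rho$ by more than $1/K$. Hence, for any absolute constant $D$, the range $j_0,\dots,k-1$ contains $\gtrsim K$ nonoverlapping subintervals across each of which $\rho$ changes by at least $D/K$.

Let $j$ and $j'$ be the ends of such a subinterval, named so that $z^j\le z^{j'}$, and let $i=\lceil K\rho^j\rceil$. Then $J_i^j\le2$ and $J_i^{j'}\ge D$. If $D$ is large enough, proposition 4(a) gives $p_i^{j'}\ge4p_i^j$, with $p_i^j\asymp z^j/K$. So the vectors

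$$\pi^j=\big((p_1^j)^{-1/2},\dots,(p_K^j)^{-1/2}\big)$$

satisfy $\|\pi^j-\pi^{j'}\|\gtrsim(K/z^k)^{1/2}$. Adding over the subintervals,

$$\sum_{j=j_0}^{k-1}\|\pi^{j+1}-\pi^j\|\gtrsim K^{3/2}(z^k)^{-1/2}.$$

Now (3), (5), proposition 7(a) and the Cauchy–Schwarz inequality yield

$$P\ \ge\ \Big(\prod_{j=j_0}^{k-1}(1-\theta_j)\Big)\sum_{j=j_0}^{k-1}\|\pi^{j+1}-\pi^j\|^2\ \gtrsim\ \frac{K^3}{R^7z^k}=\frac{R^5}{z^k}.$$

This proves (16), so $x^k$ is good.

By induction, all iterates with $k\le2^r$ are good. They have $\delta(x^k)\le\Delta+3$ by (12). Their costs are positive, so their primal gaps exceed $R$, while that of $x^0$ is below $R+1$.

Finally, given $n$, take the largest $r$ with $2r^{16C_0}\le n$. Bring the number of variables up to $n$ by adding variables fixed at one by equations, which does not affect the iterates. For large $n$ we have $r\ge n^{c_0}$ with $c_0=1/(17C_0)$, and the theorem follows. □

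The conclusion does not depend on measuring precision in relative terms. The initial duality gap $n\mu_0$ is at most $n$, and the primal gap stays above one.

The coefficients $T_j$ have up to order $2^r\ln r$ digits. Theorem 1 therefore excludes bounds polynomial in $n$ and $t$, the form of bound in [11, 12], but says nothing against bounds polynomial in the input length. We have not tried to optimize $c_0$.

## 5 Convergence Rate for Thresholds up to One

We conclude by showing that theorem 1 cannot be extended to $\Delta=1$. Let $\gamma_*=-\gamma-\ln(1-\gamma)$. To an iterate we associate the value of $\mu$ for which $x(\mu)$ has the same cost.

**Theorem 2** *Let $0<\gamma<1$ and $0<\Delta\le1$, and start Todd's algorithm at $x(\mu_0)$ with $\mu_0>0$. Then each affine-scaling step divides $\mu$ by at least $1+\gamma/(7\sqrt n)$. If also $\gamma\Delta>\gamma_*$, then for $t\ge1$ the primal gap is divided by $2^t$ within*

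$$\Big(1+\frac{3\gamma+\gamma_*}{\gamma\Delta-\gamma_*}\Big)\Big(\Big\lceil\frac{7\sqrt n}\gamma\Big\rceil+\Big\lceil\frac{7\sqrt n\,t}\gamma\Big\rceil\Big)$$

*iterations.*

**Proof:** Parametrize the central path by its primal gap $G$. Let $\hat x(G)$ be the central point, $\beta(G)=1/\mu$, and $\kappa(G)$ the value of $\|\bar c_p\|$ there.

On the path, $\beta\bar c_p=e_p$ and the duality gap is $n\mu$. So $\beta\kappa\le\sqrt n$ and $\beta G\le n$. Differentiating the optimality conditions gives $d\hat x/d\beta=-\hat X\bar c_p$ and $dG/d\beta=-\kappa^2$. Thus each component of $\hat x$ varies with $G$ at relative rate at most $1/\kappa$. By (6) the same is true of $\kappa$, so $|d\kappa/dG|\le1$.

By proposition 2, an affine-scaling step decreases $G$ by at least $\gamma\kappa/6$. It therefore increases $\beta$ by at least

$$\int_0^{\gamma\kappa/6}\frac{ds}{(\kappa+s)^2}\ge\frac{\gamma}{7\kappa}\ge\frac{\gamma\beta}{7\sqrt n}.$$

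This is the first claim.

Let $G_0$ be the initial gap, and let $\kappa_1,\dots,\kappa_j$ be the values of $\kappa$ at the first $j$ affine-scaling steps. After these steps,

$$\beta G_0\ge\Big(\sum_i\frac\gamma{7\kappa_i}\Big)\Big(\sum_i\frac{\gamma\kappa_i}6\Big)\ge\frac{\gamma^2j^2}{42}.$$

So $\beta\ge n/G_0$ after $\lceil7\sqrt n/\gamma\rceil$ affine-scaling steps. After $\lceil7\sqrt n\,t/\gamma\rceil$ more, $G\le n/\beta\le2^{-t}G_0$.

To count the centering steps, consider $\Phi(x)=F(x)-F(\hat x(G))$. It is nonnegative, and initially zero. Every step satisfies $F(x^+)-F(x)\le-e^Tv+\gamma_*$. For a centering step $e^Tv=\gamma\delta(x)$, so $\Phi$ decreases by at least $\gamma\Delta-\gamma_*$.

For an affine-scaling step, the minimizing property of $\hat x=\hat x(G)$ gives

$$F(\hat x(G^+))-F(\hat x)\ge-\beta c^TXv=-(\hat X^{-1}x)^Tv.$$

By proposition 2, $\Phi$ increases by at most $\gamma\|e-\hat X^{-1}x\|+\gamma_*\le3\gamma+\gamma_*$. Hence the number of centering steps is always at most $(3\gamma+\gamma_*)/(\gamma\Delta-\gamma_*)$ times the number of affine-scaling steps taken so far. □

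For $\gamma=.2$ we have $\gamma_*<.0232$, so theorem 2 covers $.12\le\Delta\le1$. Theorem 1 covers every larger fixed threshold.
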